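# COMPUTATIONAL LIMITS OF ONLINE ENSEMBLE FORECASTING WITH A VARYING EXPERT POOL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When experts enter and leave a forecasting panel, the best combination of their forecasts changes with the pool. We study how well a polynomial-time policy can learn these pool-specific combinations. There are $N$ experts, at most $k$ are present in each of $T$ periods, and their errors are bounded with constant conditional second moments. Write $\bar k=\min\{k,\sqrt N\}$. With unlimited computation, about $N$ periods suffice to make the average regret small. We give a polynomial-time policy that needs about $N\bar k$ periods, and we prove that this exponent cannot be improved if the partite planted clique conjecture holds. When the disagreements among the forecasts in each pool are well conditioned, we determine the whole rate: under the same conjecture, and for $k$ and $T$ that are powers of $N$, the best polynomial-time regret is $\min\{T,\sqrt{N\bar kT},N^2\}$ up to an arbitrarily small power of $N$. The upper bounds allow participation to react to past outcomes. The lower bound holds with a predetermined schedule and independent periods, and it covers policies whose weights depend on the current forecasts.

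## 1 INTRODUCTION

The best linear combination of several forecasts is determined by the second moments of their errors (Bates & Granger 1969, Newbold & Granger 1974). In surveys such as the Survey of Professional Forecasters (SPF), these moments are hard to estimate because participation is irregular, and two current respondents may seldom have answered together (Capistrán & Timmermann 2009, Johnson et al. 2026). Practical rules therefore tend to ignore the correlations or to replace them by a single number.

Regularized Ensemble Forecasting (REF; Su et al. 2026) and its sequential version, online REF (Anonymous 2026), shrink toward weights built from one common correlation. Online REF is applied to the varying pool of the SPF, but its regret theorem concerns a fixed pool of independent forecasts and assumes that the prior weights converge to the optimal ones. This leaves open how long a history a practical policy needs to learn the right weights when the experts are correlated and the pool keeps changing.

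In this paper, we keep the assumption of bounded errors with constant second moments from that theorem, and we drop the fixed pool, the independence and the convergent prior weights. The benchmark is an oracle that knows the second moments and uses the best convex combination for each pool. We find that the required history depends on the computation allowed. Without a computational limit, roughly $N$ periods suffice for every pool size. Under a standard hardness conjecture, a polynomial-time policy needs more, by a factor equal to the pool size capped at $\sqrt N$.

Earlier regret bounds for varying pools use other benchmarks. The specialist framework compares with one weight vector renormalized over the pool (Freund et al. 1997, Devaine et al. 2013). Kleinberg et al. (2010) compare with the best ranking of the experts. That problem is computationally easy for stochastic losses, and its hardness relies on adversarial ones (Kanade & Steinke 2014). Regression with missing features has been studied with weights that follow a prescribed parametric function of the missingness pattern (Rostamizadeh et al. 2011, Bertsimas et al. 2024). The closest result in form is due to Awasthi et al. (2015). For adversarial online labeling of pairs, they match the log-determinant algorithm of Christiano (2014) with a planted clique lower bound. In our problem the loss is quadratic, the weights are continuous, and all periods must share one second-moment matrix.

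We make three contributions.

1. We give a polynomial-time policy whose average regret is small once $T$ exceeds $N\bar k$ by a logarithmic factor. No conditioning assumption is needed.
2. For well-conditioned forecast disagreements, we obtain regret $\min\{T,\sqrt{N\bar kT},N^2\}$ in polynomial time, up to logarithms.
3. Under the partite planted clique conjecture, we show that no polynomial-time policy improves this rate by a power of $N$, when $k$ and $T$ are powers of $N$. The threshold in the first result and the rate in the second are therefore both sharp.

## 2 ONLINE POLICY FOR A VARYING POOL

There are $N\ge2$ experts. At period $t=1,\dots,T$, the members of a nonempty pool $A_t\subseteq\{1,\dots,N\}$ with $|A_t|\le k$ report forecasts $\widehat y_t^{(i)}$ of an outcome $y_t$. Let $\Delta(A)$ be the set of probability vectors supported on $A$. The error vector $e_t\in\mathbb R^N$ has entries $\widehat y_t^{(i)}-y_t$ on $A_t$ and zeros elsewhere.

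### 2.1 FORMULATION

A policy observes the pool and its forecasts, chooses $\hat w_t\in\Delta(A_t)$, and then observes $y_t$. Its loss is $\ell_t(\hat w_t)=(\hat w_t^\top e_t)^2$. The errors are bounded by $H$, and their conditional second moments on $A_t$ are entries of one unknown positive semidefinite matrix $M$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big\{\ell_t(\hat w_t)-\min_{u\in\Delta(A_t)}u^\top Mu\Big\}.$$

For a fixed pool, the minimizer is the vector of population prior weights in Anonymous (2026). A policy is *polynomial-time* if it is a possibly randomized algorithm whose running time is polynomial in $N$ and $T$. In Sections 2.2–3 we rescale the errors so that $H=1$. Then $M$ belongs to

$$\mathcal E=\{X\succeq0:\ X_{ii}\le1\text{ for all }i\}.$$

### 2.2 WEIGHT OPTIMIZATION AT EACH PERIOD

Our policy maintains an estimate $X_t\in\mathcal E$ of $M$, starting from $X_1=0$, and uses

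$$\hat w_t\in\arg\min_{w\in\Delta(A_t)}w^\top X_tw.\tag{1}$$

The estimate treats frequently and rarely observed pairs differently. A pair $(i,j)$, possibly with $i=j$, becomes *settled* after its $n$th joint appearance. The policy then stores the mean $\bar M_{ij}$ of the $n$ observed error products. Given a tolerance $\varepsilon$, let

$$\mathcal C_t=\{X\in\mathcal E:\ |X_{ij}-\bar M_{ij}|\le2\varepsilon\text{ for all pairs settled before period }t\}.$$

Let $U_t$ be the set of $i\in A_t$ for which some pair $(i,j)$ with $j\in A_t$ is not settled before period $t$.

### 2.3 ONLINE UPDATE

Put $Y_t=I+X_t$. After observing $y_t$, the policy computes

$$g_t=Q_t(X_t-e_te_t^\top)\hat w_t,\qquad G_t=\tfrac12(g_t\hat w_t^\top+\hat w_tg_t^\top),$$

where the matrix $Q_t$ is specified in Section 3.1. Let $\eta$ be the step size. If $\eta|U_t|>1/30$, the period is *skipped*, which means that $Q_t$ is replaced by zero. The update is

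$$X_{t+1}=\arg\min_{X\in\mathcal C_{t+1}}\big\{\eta\operatorname{tr}(G_tX)+B(I+X,Y_t)\big\},\tag{2}$$

where $B(Z,Y)=\operatorname{tr}(Y^{-1}Z)-\log\det(Y^{-1}Z)-N$. If $\mathcal C_{t+1}$ is empty, the estimate is left unchanged.

This is mirror descent with the log-determinant regularizer of Christiano (2014); see also Hazan et al. (2012). Its cumulative squared error grows like $\sqrt{NW}$, where $W$ is the total number of coordinates passed to it. The constraints take over each pair after $n$ observations, so $W\le N^2n$ however large the pools are. This is the source of the cap at $\sqrt N$.

## 3 IMPLEMENTATION DETAILS

### 3.1 CHOICES OF $Q_t$

We use two specifications. In both, $Q_t=0$ when $U_t$ is empty.

- **General specification.** $Q_t$ is the inverse of the $U_t\times U_t$ block of $Y_t$, padded with zeros.
- **Contrast specification.** $Q_t$ is the orthogonal projection onto the space $V_t$ of vectors that are supported on $A_t$, sum to zero, and are constant on $A_t\setminus U_t$.

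### 3.2 TUNING PARAMETERS

Let $L=\log(2N^2T)$ and $\eta=\sqrt{N/W}$. There are two tunings.

- **Without settling:** $n=\infty$, $\varepsilon=0$ and $W=kT$.
- **With settling**, for $T\ge N^{3/2}$: $n=\lceil2L/\varepsilon^2\rceil$ and $W=N^2n$. Here $\varepsilon=(N^{3/2}/T)^{1/3}$ for the general specification and $\varepsilon=(N^{3/2}/T)^{1/2}$ for the contrast specification.

For very long horizons a *plug-in variant* suffices. If the pair $(i,j)$ has appeared $n_{ij}\ge1$ times, set $\varepsilon_{ij}=\sqrt{4L/n_{ij}}$. The variant applies (1) to any $X_t\in\mathcal E$ whose entries lie within $2\varepsilon_{ij}$ of the current pairwise means, and to $X_t=0$ if there is none.

### 3.3 COMPUTATION

Problems (1) and (2) are convex. Whenever the stored means are within $\varepsilon$ of their targets, $\mathcal C_t$ contains the Frobenius ball of radius $\varepsilon/4$ around $(1-\varepsilon/2)M+(\varepsilon/4)I$. Without settling, $\mathcal C_t=\mathcal E$. The plug-in constraints likewise contain a ball of inverse-polynomial radius. The ellipsoid method therefore returns feasible solutions of any inverse-polynomial accuracy in polynomial time (Grötschel et al. 1988).

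The objective in (2) is $(N+1)^{-2}$-strongly convex, and $B(I+M,\cdot)$ has a polynomial Lipschitz constant on $I+\mathcal E$. A sufficiently small inverse-polynomial error thus adds only $O(1)$ to the bounds below. We write the proofs for exact solutions.

## 4 THEORETICAL PROPERTIES

**Algorithm 1** (online weights for a varying pool)

1. Choose a specification and a tuning, and set $X_1=0$.
2. For $t=1,\dots,T$:
   - Observe $A_t$ and its forecasts, and combine them with the weights (1).
   - Observe $y_t$, and store the means of newly settled pairs.
   - Compute $X_{t+1}$ from (2).

Appendix A states the assumptions in full. Assumption 1 requires bounded errors with constant conditional second moments. Assumption 2 requires the disagreements among the forecasts in each pool to be well conditioned, with parameter $\kappa\ge1$. Throughout, $C$ and $c$ denote positive absolute constants, and

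$$\psi(N,k,T)=\min\big\{T,\ \sqrt{N\bar kT},\ N^2\big\},\qquad \bar k=\min\{k,\sqrt N\}.$$

**Theorem 1.** *(a) Under Assumption 1, Algorithm 1 with the general specification and a tuning chosen from $(N,k,T)$ satisfies*

$$R_T\le CH^2\sqrt L\,\min\big\{(Nk)^{1/4}T^{3/4},\ N^{1/2}T^{2/3}\big\}.$$

*(b) Under Assumptions 1 and 2, the contrast specification or the plug-in variant, chosen and tuned from $(N,k,T)$, satisfies*

$$R_T\le CH^2\kappa^2L^2\,\psi(N,k,T).$$

The main result shows that the rate in part (b) is the computational limit.

**Theorem 2.** *Assume the partite planted clique conjecture (Conjecture 1). Fix rational numbers $\alpha\in(0,1]$ and $\tau>0$, and let $k=\lfloor N^\alpha\rfloor$ and $T=\lfloor N^\tau\rfloor$. For every $\gamma>0$, no polynomial-time policy satisfies*

$$R_T\le N^{-\gamma}\,\psi(N,k,T)$$

*for all large $N$ on all instances obeying Assumptions 1 and 2 with $H=2$ and $\kappa=16$. This remains true if the pools are announced in advance and the periods are independent.*

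To see that this barrier is computational, we compare it with a bound that follows from standard tools.

**Proposition 1.** *Under Assumption 1, a policy with unrestricted running time achieves $R_T\le CH^2(N\log N)^{1/3}T^{2/3}$ for every $k$.*

Say that a policy *learns* if, for some $\gamma>0$ and all large $N$, it has $R_T/T\le H^2N^{-\gamma}$ on every instance satisfying Assumption 1.

**Corollary 1.** *Let $k$ and $T$ be as in Theorem 2, put $\bar\alpha=\min\{\alpha,1/2\}$, and assume Conjecture 1. Some policy learns whenever $\tau>1$. A polynomial-time policy that learns exists if and only if $\tau>1+\bar\alpha$.*

Table 1 shows the rates for unrestricted pool sizes. In general, $\psi$ exceeds the bound of Proposition 1 by a power of $N$ exactly when $1<\tau<1+3\bar\alpha$.

**Table 1:** Regret for $k=N$ under Assumptions 1 and 2 and Conjecture 1, with $H=2$ and fixed $\kappa\ge16$, up to arbitrarily small powers of $N$.

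| Horizon | Best polynomial-time regret | Achievable with unlimited computation |
|---|---|---|
| $N\le T\le N^{3/2}$ | $T$ | $N^{1/3}T^{2/3}$ |
| $N^{3/2}\le T\le N^{5/2}$ | $N^{3/4}T^{1/2}$ | $N^{1/3}T^{2/3}$ |
| $N^{5/2}\le T\le N^{O(1)}$ | $N^2$ | $N^2$ |

**Remark 1.** *The pool-specific oracle cannot be replaced by one renormalized weight vector. Let three experts have errors $\zeta_1,\zeta_2,-\zeta_1$, where $\zeta_1$ and $\zeta_2$ are independent uniform signs. Equal weights are optimal in the pools $\{1,2\}$ and $\{1,3\}$, whereas the optimum in $\{1,2,3\}$ is $(1/2,0,1/2)$. The $O(\sqrt{T\log N})$ bounds of Devaine et al. (2013) concern the renormalized benchmark, so they do not conflict with Theorem 2.*

## 5 DISCUSSION

Under the partite planted clique conjecture, a panel can contain enough information to nearly match the best weights for each pool long before any efficient policy can do so. The hard instances are stationary and well conditioned, and participation in them is unrelated to outcomes. This gives a computational reason, in addition to the usual statistical one, for imposing structure such as a common correlation when the history is short.

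The results are worst-case statements, and we report no experiments. Two questions remain open. First, without Assumption 2 we determine the learning threshold but not the full rate, which lies between the bounds of Theorem 2 and Theorem 1(a). Second, the reduction uses the partite form of the conjecture, and we have not derived the same bound from the ordinary form.

# APPENDIX

The assumptions and the conjecture are collected in Appendix A. Appendices B and C prove Theorems 1 and 2. Appendix D proves Proposition 1 and Corollary 1.

## A TECHNICAL ASSUMPTIONS

Let $\mathcal F_{t-1}$ be generated by everything observed through period $t-1$ together with the pool $A_t$. The pool may depend on the past in any way.

**Assumption 1.** *There are a known constant $H$ and an unknown deterministic matrix $M\succeq0$ with $M_{ii}\le H^2$ such that, for all $t$ and all $i,j\in A_t$,*

$$|e_{t,i}|\le H,\qquad \mathbb E[e_{t,i}e_{t,j}\mid\mathcal F_{t-1}]=M_{ij}.$$

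**Assumption 2.** *For all $t$ and all $v$ supported on $A_t$ with $\mathbf 1^\top v=0$,*

$$\kappa^{-1}H^2\|v\|_2^2\le v^\top Mv\le\kappa H^2\|v\|_2^2.$$

Assumption 1 is Assumption 2 of Anonymous (2026), imposed on the experts who are present. Absent experts are not assumed to have forecasts.

In Assumption 2 the outcome cancels from $v^\top e_t$, so an error shared by all experts is unrestricted. The condition holds for conditionally independent forecasts with a common mean and variances between $H^2/\kappa$ and $\kappa H^2$, and it also permits correlated forecasts. For fixed $\kappa$, it excludes near-duplicates within a pool and strong factors with unequal loadings.

For the conjecture, divide $K'd$ vertices into $K'$ known parts of size $d$. Under the null hypothesis, each edge is present independently with probability $1/2$. Under the alternative, one uniformly random vertex is also chosen from each part, and the chosen vertices are joined into a clique.

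**Conjecture 1** (partite planted clique; Brennan & Bresler 2020, Conjecture 2.3). *Along any sequence with $d\to\infty$ and $K'=o(d)$, no randomized polynomial-time test has both error probabilities tending to zero.*

The condition $K'=o(d)$ says that the clique size is of smaller order than the square root of the number of vertices.

## B PROOF OF THEOREM 1

Take $H=1$. Write $D_t=X_t-M$ and

$$r_t=\hat w_t^\top M\hat w_t-\min_{u\in\Delta(A_t)}u^\top Mu\in[0,1].$$

The weights (1) are $\mathcal F_{t-1}$-measurable, so $R_T=\mathbb E\sum_tr_t$. Let $u_t$ attain the minimum and set $v_t=\hat w_t-u_t$. Then $\mathbf 1^\top v_t=0$, $\|v_t\|_1\le2$ and $\|v_t\|_2^2\le2$. We first prove three lemmas.

**Lemma 1.** *For every $t$, $\;r_t\le-2v_t^\top D_t\hat w_t-v_t^\top Mv_t$.*

*Proof.* Expanding gives $r_t=2v_t^\top M\hat w_t-v_t^\top Mv_t$. First-order optimality in (1) gives $v_t^\top X_t\hat w_t\le0$. Substitute $M=X_t-D_t$ in the first term. □

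Let $\chi_t$ indicate that every mean stored before period $t$ is within $\varepsilon$ of the corresponding entry of $M$. This indicator is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$.

**Lemma 2.** *We have $\sum_t|U_t|\le W$ and $\Pr(\chi_T=0)\le1/T$. If $\chi_t=1$, then $M\in\mathcal C_t$ and $|(D_t\hat w_t)_i|\le3\varepsilon$ for all $i\in A_t\setminus U_t$.*

*Proof.* Without settling, $U_t=A_t$ and all claims are immediate.

With settling, charge each $i\in U_t$ to an unsettled ordered pair $(i,j)$ in the pool. A pair is charged at most $n$ times, so $\sum_t|U_t|\le N^2n$.

The centered products at successive appearances of a pair are martingale differences, each lying in an interval of length 2. By the Azuma–Hoeffding inequality, the pair is settled with an error above $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}\le1/(N^2T)$. A union bound gives the second claim.

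If $\chi_t=1$, then $M$ satisfies the constraints, and $|D_{t,ij}|\le3\varepsilon$ on settled pairs. For $i\in A_t\setminus U_t$, the number $(D_t\hat w_t)_i$ is a convex combination of such entries. □

Define $\beta_t=(D_t\hat w_t)^\top Q_t(D_t\hat w_t)$. It is zero in skipped periods.

**Lemma 3.** *For the contrast specification under Assumptions 1 and 2,*

$$\mathbb E\sum_t\chi_t\beta_t\le23\kappa\sqrt{NW}.$$

*For the general specification, the same bound holds with $\kappa=1$ under Assumption 1 alone.*

*Proof.* **1) Size of the update.** Fix a period that is not skipped and has $U_t\ne\emptyset$, and omit its index. Put $h=(X-ee^\top)\hat w$, so that $g=Qh$ and $\|h\|_\infty\le2$. Since $Q$ and $\hat w$ are supported on the pool, $\mathbb E[g\mid\mathcal F_{t-1}]=QD\hat w$. We claim that

$$g^\top Yg\le80|U|^2,\qquad \mathbb E[g^\top Yg\mid\mathcal F_{t-1}]\le5|U|\beta+7\kappa|U|.\tag{3}$$

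For the general specification, $g^\top Yg=h_U^\top(Y_{UU})^{-1}h_U\le4|U|$, which implies both bounds.

For the contrast specification, let $v\in V_t$. Its entries outside $U$ have a common sign and cancel the sum of its entries on $U$. Hence

$$\|v\|_1\le2\|v_U\|_1\le2\sqrt{|U|}\,\|v\|_2,\qquad v^\top Yv\le\|v\|_2^2+\|v\|_1^2\le5|U|\,\|v\|_2^2.\tag{4}$$

Now $\|g\|_2^2=h^\top g\le2\|g\|_1$, so (4) gives $\|g\|_2\le4\sqrt{|U|}$. Applying (4) again proves the first bound in (3).

The space $V_t$ is the orthogonal sum of the zero-sum vectors supported on $U$ and at most one further direction. Therefore $\operatorname{tr}(QY)\le\operatorname{tr}(Y_{UU})+5|U|\le7|U|$. Since $|e^\top\hat w|\le1$, the conditional covariance of $g$ is at most $QMQ\preceq\kappa Q$. This covariance contributes at most $7\kappa|U|$ to the expectation in (3). By (4), the conditional mean contributes at most $5|U|\beta$. This proves (3).

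**2) One step.** Let $E_t=\eta Y_t^{1/2}G_tY_t^{1/2}$. Since $\hat w_t^\top Y_t\hat w_t\le2$,

$$\|E_t\|_F^2\le2\eta^2g_t^\top Y_tg_t\le160/900<1/4.$$

This also holds in the remaining periods, where $g_t=0$. Thus $Y_t'=(Y_t^{-1}+\eta G_t)^{-1}$ is positive definite. Using $x-\log(1+x)\le x^2$ for $|x|\le1/2$,

$$B(Y_t,Y_t')=\operatorname{tr}E_t-\log\det(I+E_t)\le2\eta^2g_t^\top Y_tg_t.$$

With $Z=I+M$, direct expansion gives

$$\eta\operatorname{tr}(G_tD_t)=B(Z,Y_t)-B(Z,Y_t')+B(Y_t,Y_t').\tag{5}$$

The objective in (2) equals $B(I+X,Y_t')$ up to a constant. If $\chi_{t+1}=1$, then $M\in\mathcal C_{t+1}$, and the Pythagorean inequality for Bregman projections gives $B(Z,Y_{t+1})\le B(Z,Y_t')$. As $B\ge0$, in all cases

$$\chi_{t+1}B(Z,Y_{t+1})\le\chi_tB(Z,Y_t').$$

**3) Summation.** Multiply (5) by $\chi_t/\eta$ and sum. Since $B(Z,I)\le\operatorname{tr}M\le N$,

$$\sum_t\chi_t\operatorname{tr}(G_tD_t)\le\frac N\eta+2\eta\sum_t\chi_t\,g_t^\top Y_tg_t.$$

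The conditional expectation of $\operatorname{tr}(G_tD_t)=g_t^\top D_t\hat w_t$ is $\beta_t$. Apply (3), noting that $10\eta|U_t|\le1/3$ in periods that are not skipped. We obtain

$$\frac23\,\mathbb E\sum_t\chi_t\beta_t\le\frac N\eta+14\kappa\eta W\le15\kappa\sqrt{NW}.\qquad\square$$

**Proof of Theorem 1.** By Lemma 2, periods with $\chi_t=0$ contribute at most 1 to $R_T$, and at most $30\eta W=30\sqrt{NW}$ periods are skipped. We bound $r_t$ in the other periods. Note that $\sqrt{NW}=\sqrt{NkT}$ without settling, and $\sqrt{NW}\le\sqrt{3L}\,N^{3/2}/\varepsilon$ with settling.

**a) General specification.** The restriction of $v_t$ to $U_t$ has squared $Y_t$-norm at most $\|v_t\|_2^2+\|v_t\|_1^2\le6$. Apply Cauchy–Schwarz on $U_t$ and Lemma 2 on $A_t\setminus U_t$. Lemma 1 then gives $r_t\le2\sqrt{6\beta_t}+12\varepsilon$. By Lemma 3 and Cauchy–Schwarz over periods,

$$R_T\le C\Big\{\varepsilon T+\sqrt{NW}+\big(T\sqrt{NW}\big)^{1/2}\Big\}.$$

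Without settling, this is at most $C(Nk)^{1/4}T^{3/4}$ when $T\ge Nk$. With settling, $N^{3/2}/\varepsilon=\varepsilon^2T$, so it is at most $C\sqrt L\,\varepsilon T=C\sqrt L\,N^{1/2}T^{2/3}$ when $T\ge N^{3/2}$. For smaller $T$, the respective bounds follow from $R_T\le T$.

**b) Contrast specification.** The projection $Q_t$ replaces the entries of $v_t$ on $A_t\setminus U_t$ by their average. Hence $v_t-Q_tv_t$ is supported on $A_t\setminus U_t$ and has $\ell_1$-norm at most 4. Lemmas 1 and 2 and Assumption 2 give

$$r_t\le2\|v_t\|_2\sqrt{\beta_t}+24\varepsilon-\|v_t\|_2^2/\kappa\le\kappa\beta_t+24\varepsilon.$$

By Lemma 3, $R_T\le C(\varepsilon T+\kappa^2\sqrt{NW})$. The two tunings give $C\kappa^2\sqrt{NkT}$ and $C\kappa^2\sqrt L\,N^{3/4}\sqrt T$. Together with $R_T\le T$, they cover the first two terms of $\psi$.

**c) Plug-in variant.** Apply the Azuma–Hoeffding inequality and a union bound over pairs and counts. With probability at least $1-1/T$, all pairwise means are at all times within $\varepsilon_{ij}$ of their targets. On this event $D_{t,ij}^2\le36L/n_{ij}$, and $D_{t,ij}^2\le4$ holds always. Lemma 1 and Assumption 2 give

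$$r_t\le\kappa\sum_{i\in A_t}(D_t\hat w_t)_i^2\le\kappa\sum_{i,j\in A_t}D_{t,ij}^2.$$

Summing over the appearances of each pair yields

$$R_T\le1+\kappa N^2\{4+36L(1+\log T)\}\le C\kappa N^2L^2.$$

This covers the third term of $\psi$. □

## C PROOF OF THEOREM 2

We use three kinds of experts: $d$ *reference* experts, some *row* experts, and some *column* experts divided into blocks of size $d$. The pool $(a,S)$ consists of all reference experts, the row $a$, and the block $S$. It has $2d+1$ members.

Let $\Theta$ be a nonnegative matrix indexed by rows and columns. In the pool $(a,S)$, put $\theta=(\Theta_{aj})_{j\in S}$. Draw $(y,z,\xi)\in\{\pm1\}^{2+d}$ from the distribution $P_\theta$ with density

$$1+\tfrac14yz+z\,\theta^\top\xi\tag{6}$$

relative to the uniform distribution. The outcome is $y$, the row forecasts $z$, and column $j$ forecasts $-\xi_j$. Reference expert $i$ forecasts $(\nu_i-\bar\nu)/2$, where $\nu_1,\dots,\nu_d$ are further independent uniform signs with average $\bar\nu$. The reference forecasts therefore average to zero. Periods are independent.

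Call $\Theta$ *admissible* if the following two conditions hold.

- In every pool, $\|\theta\|_1\le1/4$.
- There are vectors with $\Theta_{aj}=\langle\phi_a,\phi_j'\rangle$, $\|\phi_a\|_2\le1/2$ and $\|\phi_j'\|_2\le1$, such that the $\phi_j'$ within each block are mutually orthogonal.

We again begin with three lemmas.

**Lemma 4.** *If $\Theta$ is admissible, every predetermined schedule of these pools satisfies Assumptions 1 and 2 with $H=2$ and $\kappa=16$.*

*Proof.* The density (6) lies in $[1/2,3/2]$. All forecasts and outcomes lie in $[-1,1]$. Under $P_\theta$,

$$\mathbb Eyz=\tfrac14,\qquad \mathbb Ey\xi=0,\qquad \mathbb Ez\xi=\theta,\qquad \mathbb E\xi\xi^\top=I.$$

Represent $y$ by a new unit vector $\phi_0$, orthogonal to all the given vectors. Represent the forecast of row $a$ by $\phi_0/4+\phi_a$, and $\xi_j$ by $\phi_j'$. Complete each of these to a unit vector using its own new orthogonal direction. Represent the reference forecasts in a further orthogonal subspace. The inner products reproduce the second moments in every pool. The Gram matrix of the corresponding error vectors is the matrix $M$ of Assumption 1.

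Let $v$ be a zero-sum vector on a pool. Write $v'=(v_a,v_S)$, let $v''$ be its reference part, and let $\bar v$ be the average entry of $v''$. Then

$$v^\top Mv=\|v'\|_2^2-2v_a\theta^\top v_S+\tfrac14\|v''-\bar v\mathbf 1\|_2^2.$$

The middle term is at most $\|v'\|_2^2/4$ in absolute value. Also $d\bar v^2=(\mathbf 1^\top v')^2/d\le2\|v'\|_2^2$, so $\|v\|_2^2\le3\|v'\|_2^2+\|v''-\bar v\mathbf 1\|_2^2$. It follows that $\frac14\|v\|_2^2\le v^\top Mv\le\frac54\|v\|_2^2$. □

A schedule shorter than $T$ can be completed by pools containing a single reference expert. These periods contribute zero regret.

Fix a policy and its state at the start of period $t$. Let $f_t(z,\xi)$ be its aggregate forecast, averaged over the reference forecasts and its current random choices. Write $\mathbb E_0$ for expectation over uniform $(z,\xi)$, and define

$$\hat\theta_t=-4\,\mathbb E_0[f_t(z,\xi)\,\xi].$$

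**Lemma 5.** *The conditional expected regret in period $t$ is at least $\frac3{128}\|\hat\theta_t-\theta\|_2^2-\frac12\|\theta\|_2^4$.*

*Proof.* Put $h=\theta^\top\xi$ and $f^\circ=(z-h)/4$. The forecast $f^\circ$ is a fixed convex combination. It gives weight $1/4$ to the row and $\theta_j/4$ to column $j$, and it divides the remainder equally among the reference experts. So the oracle loss is at most $\mathbb E(y-f^\circ)^2$. By Jensen's inequality, the loss of the policy is at least $\mathbb E(y-f_t)^2$.

The pair $(z,\xi)$ has density $1+zh\ge3/4$, and

$$\rho:=\mathbb E[y\mid z,\xi]-f^\circ=\frac{z}{4(1+zh)}-\frac{z-h}4=\frac{zh^2}{4(1+zh)}.$$

The regret is therefore at least

$$\mathbb E(f_t-f^\circ)^2-2\,\mathbb E[(f_t-f^\circ)\rho]\ge\tfrac12\mathbb E(f_t-f^\circ)^2-2\,\mathbb E\rho^2.$$

Bessel's inequality gives $\mathbb E(f_t-f^\circ)^2\ge\frac34\cdot\frac1{16}\|\hat\theta_t-\theta\|_2^2$. Finally, $\mathbb E\rho^2\le\frac1{12}\mathbb E_0h^4\le\frac14\|\theta\|_2^4$. □

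The next lemma is a rejection kernel in the sense of Brennan et al. (2018).

**Lemma 6.** *Let $\delta>0$ be rational, with $p\delta^2$ sufficiently small. There is a polynomial-time randomized map from one sign to $p$ signs with the following properties. A uniform input gives independent uniform outputs. The input $+1$ gives a distribution within total variation $e^{-c/(p\delta^2)}$ of $p$ independent signs with mean $2\delta$.*

*Proof.* Let $\pi_0$ be the uniform distribution and $\pi_1$ the product distribution with mean $2\delta$. On the event $\{2\delta\sum_l\sigma_l\le1/3\}$, we have $\pi_1/\pi_0\le e^{1/3}$. By Hoeffding's inequality, its complement has $\pi_1$-probability at most $e^{-c/(p\delta^2)}$. The conditional distribution $\pi_1'$ given this event therefore satisfies $\pi_1'\le2\pi_0$.

Draw from $\pi_1'$ on input $+1$, and from $2\pi_0-\pi_1'$ on input $-1$. Both probabilities depend only on the number of positive signs, so sampling takes polynomial time. Using fair random bits causes only an exponentially small error, which we ignore. □

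**Proof of Theorem 2.** Let $\bar\alpha=\min\{\alpha,1/2\}$. Steps 1–5 treat the case in which $\tau\le1+3\bar\alpha$ or $\alpha\ge1/2$. Step 6 treats the rest.

Suppose that a polynomial-time policy has regret at most $N^{-\gamma}\psi$. Following the approach of Berthet & Rigollet (2013), we turn it into a test for a planted clique. A single clique would affect too few periods to matter for regret. We therefore hide it among many similar structures drawn by the reduction; symmetry arguments of this type also appear in Hirahara & Shimizu (2024).

**1) Parameters.** There are rational numbers $x_K,x_m,x_J$ such that

$$0<x_m<x_K<\bar\alpha,\qquad x_J\ge0,\qquad x_J+2x_K<1,\qquad x_J+3x_K+2x_m<\tau,$$

$$x_J+3x_K+x_m>\min\{\tau,\ (1+\bar\alpha+\tau)/2,\ 2\}-\gamma.\tag{7}$$

To find them, start from the following point.

- If $\tau\le1+\bar\alpha$, take $x_m=0$ and $(x_K,x_J)=\frac{\tau}{1+\bar\alpha}(\bar\alpha,\,1-2\bar\alpha)$.
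- Otherwise take $x_K=\bar\alpha$, $x_J=1-2\bar\alpha$ and $x_m=\min\{\bar\alpha,\,(\tau-1-\bar\alpha)/2\}$.

This point satisfies the non-strict constraints, and $x_J+3x_K+x_m$ equals the minimum in (7). Shrink it slightly, and then move $x_m$ slightly into $(0,x_K)$.

For a small rational $\omega>0$, set

$$K=\lfloor N^{x_K}\rfloor,\quad m=\lfloor N^{x_m}\rfloor,\quad J=\lfloor N^{x_J}\rfloor,\quad d=K\lfloor N^\omega\rfloor,\quad p=\lfloor m^2N^{-\omega}\rfloor,\quad \delta=\frac1{8m}.$$

Form $J$ disjoint *panels*. Each has $Kd$ rows in $K$ groups of size $d$, and $Kd$ columns in $K$ blocks of size $d$. Schedule $p$ visits to every pool $(a,S)$ whose row and block belong to the same panel.

For small $\omega$ and large $N$, this uses $2JKd+d\le N$ experts, pools of size $2d+1\le k$, and $T_0=JK^2dp\le T$ periods. By (7),

$$N^{-\gamma}\psi=o(T_0/m).\tag{8}$$

**2) A random instance.** A *community* in a panel consists of one uniformly random row from each group and one uniformly random column from each block. Draw $md$ independent communities in each panel. Let $\mu_{aj}$ be the number of communities containing both $a$ and $j$, and set $\Theta_{aj}=\delta\mu_{aj}$.

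Let $\mathcal G$ be the event that every expert is in at most $2m$ communities and every $\mu_{aj}$ is at most $\log N$. These counts are binomial, with means $m$ and at most $m/d\le1$ respectively. Chernoff and union bounds give $\Pr(\mathcal G)\to1$.

On $\mathcal G$, the matrix $\Theta$ is admissible. Each community has one column in each block of its panel, so $\|\theta\|_1\le2m\delta=1/4$. Take $\phi_a$ and $\phi_j'$ to be $\sqrt\delta$ times the community membership vectors of $a$ and $j$. Their norms are at most $1/2$, and two columns in one block share no community.

**3) Low regret reveals a typical community.** On $\mathcal G$, we have $\|\theta\|_2^2\le\|\theta\|_1\|\theta\|_\infty\le\delta\log N$, so $\|\theta\|_2^4=o(1/m)$. Lemmas 4 and 5 and (8) imply

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t\le T_0}\|\hat\theta_t-\theta_t\|_2^2\Big]=o(T_0/m),\tag{9}$$

where $\theta_t$ is the parameter of the pool at period $t$.

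We estimate $\hat\theta_t$ by running $N^2$ copies of the policy from its current state, each on fresh uniform $(z,\xi)$ and fresh reference forecasts. This adds at most $16d/N^2=o(1/m)$ to the mean squared error, so (9) also holds for the estimates. Average them over the $p$ visits to each pool to obtain $\hat\Theta$, with zero entries between panels. By convexity,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat\Theta-\Theta\|_F^2\big]\big/\delta^2=o(mT_0/p)=o(Jmd\,K^2).\tag{10}$$

For each row, form the list $\Lambda_a=\{j:\hat\Theta_{aj}\ge\delta/2\}$. Let $F_a$ be the number of $j\in\Lambda_a$ with $\mu_{aj}=0$. Each such entry contributes at least $\delta^2/4$ to $\|\hat\Theta-\Theta\|_F^2$. Each $j\notin\Lambda_a$ contributes at least $\mu_{aj}\delta^2/4$.

For a community with row set $\mathcal R$ and column set $\mathcal S$, define its *error score* as

$$\sum_{a\in\mathcal R}\big(|\mathcal S\setminus\Lambda_a|+F_a/m\big).$$

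On $\mathcal G$, the scores of all $Jmd$ communities sum to at most

$$\sum_a\sum_{j\notin\Lambda_a}\mu_{aj}+2\sum_aF_a\le8\|\hat\Theta-\Theta\|_F^2/\delta^2.$$

Mark one community uniformly at random, independently of everything else. By (10) and Markov's inequality, with probability tending to one $\mathcal G$ holds and the marked score is at most $K^2/2$. Some row $a$ of the marked community then has $|\mathcal S\setminus\Lambda_a|+F_a/m\le K/2$. At most $2mK$ columns have $\mu_{aj}>0$, so this row satisfies

$$|\Lambda_a\cap\mathcal S|\ge K/2,\qquad |\Lambda_a|\le3mK.\tag{11}$$

**4) Simulating the instance from a graph.** Take an input graph with $3K$ parts of size $d$, and note that $3K=o(d)$. Write $\Gamma_{aj}=+1$ for an edge and $\Gamma_{aj}=-1$ otherwise. Choose a panel uniformly at random. Identify $K$ parts with its row groups and $K$ parts with its column blocks. Hold out the remaining $K$ parts.

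Draw $md-1$ communities in this panel and $md$ in every other panel. If some expert lies in more than $2m$ of them, stop and report the null. Under the alternative, the clique supplies one more independent uniform community in the chosen panel. By exchangeability, it plays the role of the marked community.

For each row $a$ and column $j$ of the chosen panel, apply Lemma 6 independently to $\Gamma_{aj}$ to obtain signs $\sigma_{aj,1},\dots,\sigma_{aj,p}$. In the other panels, use independent uniform signs.

In a pool $(a,S)$, write $\theta=\theta'+\theta''$, where $\theta'$ comes from the drawn communities and $\theta''$ from the clique. The reduction knows $\theta'$ but not $\theta''$. At the $l$th visit, it takes one of two actions with equal probability.

- Draw $y$ and $z$ independently and uniformly, and set $\xi_j=z\sigma_{aj,l}$ for $j\in S$.
- Draw $y$ and $\xi$ independently and uniformly, and then draw the sign $z$ with mean $y/2+2\theta'^\top\xi\in[-1,1]$.

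Consider the alternative and condition on the clique. Since $p\delta^2\le N^{-\omega}$, up to total variation $o(1)$ the signs $\sigma_{aj,l}$ are all independent, with mean $2\delta$ on clique pairs and mean zero elsewhere.

The clique has one column in each block, so $\theta''$ has at most one nonzero entry. The first action therefore has density exactly $1+2z\,\theta''^\top\xi$. The second has density $1+yz/2+2z\,\theta'^\top\xi$. Their average is (6). Each sign is used once, so the periods are independent.

On $\mathcal G$, the simulation thus reproduces the experiment of Steps 2 and 3 up to total variation $o(1)$. With probability tending to one, some row satisfies (11), where $\mathcal S$ is the set of clique columns.

**5) The test.** Run the policy on the simulated periods and compute the lists. Report a clique if there are a row $a$ of the chosen panel and a held-out vertex $b$ with

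$$|\Lambda_a|\le3mK\qquad\text{and}\qquad\sum_{j\in\Lambda_a}\Gamma_{bj}\ge K/4.$$

The lists were computed without the edges at held-out vertices.

Under the null, Hoeffding's inequality bounds the probability of this event by $e^{-K/(96m)}$ for each pair $(a,b)$. Since $K/m$ grows as a power of $N$, a union bound shows that the false-alarm probability tends to zero.

Under the alternative, take $a$ satisfying (11) and a held-out clique vertex $b$. At least $K/2$ terms of the sum equal $+1$. Given the clique and the lists, the other terms are at most $3mK$ independent uniform signs. Their sum is below $-K/4$ with probability at most $e^{-K/(96m)}$. So the clique is detected with probability tending to one.

The test runs in time polynomial in $N$, and hence in the size of the graph. This contradicts Conjecture 1.

**6) The case $\alpha<1/2$ and $\tau>1+3\alpha$.** Here a routine two-point argument applies to every policy. Use $\lfloor N/3\rfloor$ rows and $s$ blocks of size $d=\lfloor(k-1)/2\rfloor$, where

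$$s=\Big\lfloor\min\Big\{\sqrt{T/(Nd)},\ N/(3d)\Big\}\Big\rfloor.$$

For large $N$ we have $s\ge d$ and $d\to\infty$. Visit each pool $p=sd$ times, for a total of $T_0=\lfloor N/3\rfloor s^2d\le T$ periods.

Draw the entries of $\Theta$ independently and uniformly from $\{0,\delta\}$, with $\delta=1/(4\sqrt{sd})$. Every such matrix is admissible: we have $d\delta\le1/4$, and we may take the $\phi_j'$ to be coordinate vectors and $\phi_a$ to be row $a$ of $\Theta$.

Changing one entry of $\Theta$ affects $p$ periods. The density (6) is at least $1/2$, so the Kullback–Leibler divergence between the two data distributions is at most $2p\delta^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Any estimate of that entry therefore has average squared error at least $\frac{\delta^2}4\cdot\frac38$.

Since $d\delta^2=1/(16s)$, Lemma 5 gives average regret at least $c/s$ per period for large $N$. Some admissible $\Theta$ thus has

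$$R_T\ge cT_0/s\ge c'\min\{\sqrt{NkT},\,N^2\}\ge c'\psi$$

for an absolute constant $c'>0$. This completes the proof. □

## D PROOFS OF PROPOSITION 1 AND COROLLARY 1

**Proof of Proposition 1.** Take $H=1$ and $\varepsilon\in(0,1]$. We first cover $\mathcal E$ entrywise. The size of such covers is studied by Alon & Klartag (2017), and the following short construction suffices here.

The off-diagonal entries of $M$ are inner products of unit vectors. Rounding these vectors with a random hyperplane gives signs with $\mathbb E\sigma_i\sigma_j=\frac2\pi\arcsin M_{ij}$ for $i\ne j$ (Goemans & Williamson 1995). Take $q=\lceil5\varepsilon^{-2}\log(4N^2)\rceil$ independent roundings. By Hoeffding's inequality and a union bound, some realization satisfies

$$\Big|\sin\Big(\frac\pi{2q}\sum_{l=1}^q\sigma_{il}\sigma_{jl}\Big)-M_{ij}\Big|\le\varepsilon\qquad\text{for all }i\ne j.$$

Let $\mathcal N$ contain all matrices whose off-diagonal entries have this form and whose diagonal entries lie in $\varepsilon\mathbb Z\cap[0,1]$. Then $\log|\mathcal N|\le CN\varepsilon^{-2}\log N$, and some member is within $\varepsilon$ of $M$ in every entry.

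Each $X\in\mathcal N$ defines a policy that minimizes $w^\top Xw$ over $\Delta(A_t)$. The member close to $M$ has regret at most $2\varepsilon T$. The function $e^{-x^2/2}$ is concave on $[-1,1]$. Hence the exponentially weighted average of these policies has cumulative loss within $2\log|\mathcal N|$ of that of each member (Cesa-Bianchi & Lugosi 2006, Section 3.3). Thus

$$R_T\le2\varepsilon T+CN\varepsilon^{-2}\log N.$$

Choose $\varepsilon=(N\log N/T)^{1/3}$. If this exceeds 1, use $R_T\le T$. □

**Proof of Corollary 1.** For $\tau>1$, Proposition 1 makes $R_T/T$ polynomially small. For $\tau>1+\bar\alpha$, at least one of $Nk/T$ and $N^{3/2}/T$ is polynomially small, so Theorem 1(a) gives a polynomial-time policy that learns. For $\tau\le1+\bar\alpha$, the rate $\psi$ is of order $T$, and Theorem 2 excludes such a policy. □
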